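# The complexity of lower and upper subdifferential optimality conditions in linear minmax programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three first-order conditions arise from the value function of a minmax program: the Karush–Kuhn–Tucker (KKT) conditions, the lower subdifferential condition of Mordukhovich, and his upper subdifferential condition. We determine how hard it is to find a point that satisfies each of them exactly. The data are linear and rational, the outer feasible set is bounded and strictly feasible, and the inner problem is always strictly feasible with finite value. The three tasks are complete for CLS, PLS and $\mathrm{FP}^{\mathrm{NP}}$, respectively. This remains true when the outer variable enters only two inner constraints, whereas all three tasks are polynomial when it enters only one. In particular, one local solution of a program with two coupling constraints is as hard to compute as a global solution of any program in the class.

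**Keywords:** minmax programming; optimal value function; optimality conditions; basic and upper subdifferentials; coupling constraints; computational complexity

**AMS Subject Classifications:** 90C47; 49J52; 90C60; 68Q17

## 1. Introduction

Our subject is the linear minmax program

$$\text{(P)}\qquad \text{minimize } \varphi(x)\ \text{ subject to } x\in X,$$

with rational data and

$$\varphi(x):=\max_y\{a^\top x+b^\top y\mid Ax+By+c\le 0\},\qquad X:=\{x\in\mathbb R^n\mid Dx+d\le 0\}.\tag{1.1}$$

An inner constraint is a *coupling constraint* if its row of $A$ is nonzero. We call an instance *regular* if

- $X$ is bounded and $Dx+d<0$ has a solution, and
- for every $x\in\mathbb R^n$, the inner problem has a strictly feasible point and a finite value.

All instances in this article are regular.

Zemkoho [24] studied minmax programs, linear or not, as minimization problems for $\varphi$. His approach uses the lower and upper subgradients of Mordukhovich [17] and involves three necessary conditions at a point $x\in X$:

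$$0\in \operatorname{co}\partial\varphi(x)+N_X(x),\tag{K}$$

$$0\in \partial\varphi(x)+N_X(x),\tag{L}$$

$$-\widehat\partial^{+}\varphi(x)\subseteq N_X(x).\tag{U}$$

The lower condition (L) is his starting point. Taking the convex hull gives (K), which for (1.1) is the KKT system: *some* inner multiplier can be completed by an outer multiplier. The upper condition (U) asks this of *every* inner multiplier, as do the conditions of Ishizuka [13]. For (1.1), it is equivalent to local optimality. Sharper subdifferential estimates were later given by Guo, Ye and Zhang [9]. Algorithms for stationary points under coupled constraints can be found in [4,21].

It is observed in [24] that the universal quantifier gives a stronger condition. We ask what this strength costs, and what is saved by taking the convex hull. For regular instances, the complexity of finding a point that satisfies each condition is as follows.

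| Condition | At most one coupling constraint | Two, or arbitrarily many |
|---|---|---|
| (K) | polynomial | CLS-complete |
| (L) | polynomial | PLS-complete |
| (U) | polynomial | $\mathrm{FP}^{\mathrm{NP}}$-complete |

The three classes describe gradient descent, discrete local search and exact combinatorial optimization, in that order. Thus removing the convex hull from (K) makes the problem harder unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. Passing from (L) to (U) makes it harder again unless $\mathrm{NP}=\mathrm{coNP}$.

Problem (P) goes back to Falk [6], and its global solution is strongly NP-hard [10]. For linear bilevel programs, Vicente, Savard and Júdice [22] showed that local optimality is hard to test. Prokopyev and Ralphs [18] proved that finding a local solution is NP-hard, following the result of Ahmadi and Zhang [1] for quadratic programs. Our result on (U) identifies the exact class, and it holds in the zero-sum case with two coupling constraints. The polynomial case uses bisection and is close to a result of Sugishita and Carvalho [20] for bilevel programs with one leader variable.

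The closest results on (K) are due to Fearnley, Goldberg, Hollender and Savani. They proved CLS-completeness for smooth functions on a square [7] and for quadratic programs [8]. We use the first of these theorems. PLS-completeness is known for stationary points of smooth functions on an unbounded domain [12], and PLS-hardness for second-order stationary points on a square [15]. The PPAD-hardness results in [3,5] concern simultaneous play, which is a different solution concept. We know of no earlier completeness result for finding points that satisfy (L) or (U).

Several ingredients of the proofs are borrowed. Bit extraction by circuits and the drawing of local search in the plane appear in [7,12]. Building a piecewise linear function as an envelope of simple pieces is akin to the construction in [8]. Small polyhedral approximations of quadratics originate in [2], and we use the sawtooth identity from [23]. The splitting of compositions into convex parts goes back to Hartman [11].

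Section 2 collects the tools. Upper bounds are proved in Section 3, the polynomial case in Section 4, and the three hardness theorems in Section 5.

## 2. Tools from variational analysis and complexity theory

For a continuous function $\psi$, the Fréchet subdifferential $\widehat\partial\psi(x)$ consists of all $u$ such that

$$\psi(x')\ge\psi(x)+u^\top(x'-x)+o(\|x'-x\|).$$

The upper subdifferential is $\widehat\partial^+\psi:=-\widehat\partial(-\psi)$. The basic subdifferential $\partial\psi(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. For convex $\psi$, it is the usual subdifferential. For convex $X$, the inclusion $-u\in N_X(x)$ says that $x$ minimizes $u^\top x'$ over $x'\in X$.

Put

$$\Lambda:=\{\beta\ge0\mid B^\top\beta=b\},\qquad \Phi(x,\beta):=a^\top x-\beta^\top(Ax+c).$$

By duality, $\varphi(x)=\min_{\beta\in\Lambda}\Phi(x,\beta)$, so $\varphi$ is finite, concave and piecewise affine. The set $\Lambda(x)$ of minimizers is the set of Lagrange multipliers at any inner solution. Let

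$$\Delta(x):=\{a-A^\top\beta\mid\beta\in\Lambda(x)\}.$$

**Lemma 2.1** (The three conditions for linear data) *The set $\Delta(x)$ is a nonempty polytope. One has $\widehat\partial^+\varphi(x)=\Delta(x)$, and $\partial\varphi(x)$ is the set of vertices of $\Delta(x)$. Consequently, (U) implies (L), and (L) implies (K). A point of $X$ satisfies (U) if and only if it is a local solution of (P).*

*Proof* The function $\varphi$ is the minimum of $\Phi(\cdot,\beta)$ over the finitely many vertices $\beta$ of $\Lambda$. Strict feasibility makes the face $\Lambda(x)$ bounded, so it is the convex hull of the vertices that attain the minimum at $x$. Hence

$$\varphi(x+w)=\varphi(x)+\min_{u\in\Delta(x)}u^\top w\quad\text{for all small } w.\tag{2.1}$$

This gives the formula for $\widehat\partial^+\varphi(x)$ and the last assertion.

A finite concave function has a Fréchet subgradient only where it is differentiable. By (2.1), $\varphi$ is differentiable at $x+w$ exactly when the minimizing $u$ is unique, and its gradient is then $u$. The points $u$ obtained in this way are the vertices of $\Delta(x)$, and each occurs for arbitrarily small $w$. ■

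In particular, (K) holds at $x$ if and only if there are $y,\alpha,\beta$ with

$$\begin{gathered}a-A^\top\beta+D^\top\alpha=0,\qquad B^\top\beta=b,\\ 0\le\beta\perp -(Ax+By+c)\ge0,\qquad 0\le\alpha\perp-(Dx+d)\ge0.\end{gathered}\tag{2.2}$$

The signs follow (5.5)–(5.6) in [24]; Corollary 4.2 there prints the terms in $\beta$ with the opposite sign. Condition (U) is (5.9) in [24].

We write KKT, LOWER and UPPER for the problems of finding a rational point that satisfies (K), (L) and (U), respectively. In the first two, the output includes a multiplier $\beta$ that certifies the condition. These outputs can be checked in polynomial time. Indeed, $u\in\Delta(x)$ is a vertex exactly when $u'+u''=2u$ with $u',u''\in\Delta(x)$ forces $u'=u''$, and linear programming decides this.

A *reduction* maps instances to instances, and every solution of the new instance back to a solution of the old one, both in polynomial time. Numbers are encoded in binary. We freely use the standard size bounds for solutions of linear systems [19].

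Let $N=2^\ell\ge2$ and $I:=\{0,\dots,N-1\}$. Call $t\in Z$ *$\varepsilon$-stationary* for $f$ on $Z$ if $\operatorname{dist}(-\nabla f(t),N_Z(t))\le\varepsilon$. We need three known facts.

**(F1)** Given Boolean circuits for $\sigma:I\to I$ and $q:I\to\mathbb Z_+$, finding $i$ with $q(\sigma(i))\ge q(i)$ is PLS-complete [7,14].

**(F2)** Let a nonempty rational polytope $Z$ and rationals $\varepsilon>0$, $L\ge1$ be given. Let $f$ and $\nabla f$ be $L$-Lipschitz on $Z$ and given by well-behaved arithmetic circuits in the sense of [7]. Finding an $\varepsilon$-stationary point belongs to $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and it is CLS-hard for $Z=[0,1]^2$ [7]. Such circuits can be evaluated exactly in polynomial time, and they can represent any explicit quadratic polynomial.

**(F3)** The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle. Each of them reduces to computing $\min_I q$ for a Boolean circuit $q:I\to\mathbb Z_+$ [16].

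We call a search problem $\mathrm{FP}^{\mathrm{NP}}$-complete if some function in this class solves it and every function in the class reduces to it.

## 3. Minmax programs with arbitrarily many coupling constraints

**Theorem 3.1** (Upper bounds) *For regular instances, KKT belongs to CLS and LOWER belongs to PLS. A global solution of (P), and hence a solution of UPPER, can be computed in $\mathrm{FP}^{\mathrm{NP}}$.*

*Proof* Let $\Lambda'$ be the intersection of $\Lambda$ with a box of polynomial encoding length that contains all vertices of $\Lambda$. Then $\Lambda(x)$ is also the set of minimizers of $\Phi(x,\cdot)$ on $\Lambda'$.

*Global solutions.* The bilinear function $\Phi$ attains its minimum on $Z:=X\times\Lambda'$ at a pair of vertices. Such pairs and their values have polynomial length. With an NP oracle, binary search finds the optimal value and prefix search finds an optimal pair.

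*LOWER.* For a vertex $x$ of $X$, compute the lexicographically smallest point $u$ of $\Delta(x)$, together with a corresponding multiplier. This point is a vertex of $\Delta(x)$. Define the successor of $x$ to be a vertex $x'$ of $X$ that minimizes $u^\top x'$. By concavity,

$$\varphi(x')\le\varphi(x)+u^\top(x'-x).$$

So $\varphi(x')\ge\varphi(x)$ implies $-u\in N_X(x)$, which is (L). To obtain an instance of (F1), scale, round and shift the vertex values of $\varphi$ to nonnegative integers while preserving their order. Strings that encode no vertex get a larger cost and a fixed vertex as successor.

*KKT.* Write $Z=\{w\mid Ew\le e\}$. Take an $\varepsilon$-stationary point of $\Phi$ on $Z$, as in (F2), and let $J$ be its active set. Solve the linear program

$$\min_{w,\mu,\delta}\{\delta\mid w\in Z,\ E_Jw=e_J,\ \mu\ge0,\ \|\nabla\Phi(w)+E_J^\top\mu\|_\infty\le\delta\}.$$

Its value lies in $[0,\varepsilon]$ and has polynomially bounded length, independently of $J$ and $\varepsilon$. For a suitable $\varepsilon$ of polynomial length, the value is therefore zero. We obtain an exact stationary point $w=(x,\beta)$. Since $\Phi$ is affine in each block, $\beta\in\Lambda(x)$ and $-(a-A^\top\beta)\in N_X(x)$. This is (K). ■

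The reductions in Section 5 use large coefficients. When the number of coupling constraints is unrestricted, UPPER is hard without them.

**Proposition 3.2** (Upper conditions with small coefficients) *UPPER is NP-hard for regular instances whose data lie in $\{0,\pm1,\pm2\}$ and whose local solutions are all global.*

*Proof* For a graph, let $\kappa(v):=\sum|v_i-v_j|$, summed over the edges. The maximum $\kappa^*$ of $\kappa$ on the unit cube is the size of a maximum cut. Consider

$$\varphi(x,x',\tau):=-2\kappa(x)-2\kappa(x')+\min\{\tau,1-\tau\}$$

on the set given by $0\le x_i\le\tau$ and $0\le x_i'\le1-\tau$. Each summand is a positive multiple of a minimum of two affine functions. Giving each minimum its own inner variable yields a regular instance with the stated data.

Substitute $x=\tau v$ and $x'=(1-\tau)v'$, with $v,v'$ in the unit cube. Every preimage of a local solution is a local minimizer of

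$$-2\tau\kappa(v)-2(1-\tau)\kappa(v')+\min\{\tau,1-\tau\}.\tag{3.1}$$

If $\tau>0$, then $v$ is a local maximizer of $\kappa$. The function $\kappa$ is linear on each simplex obtained by ordering the coordinates, and these simplices have 0–1 vertices. Hence $\kappa(v)$ is an integer. The same holds for $\kappa(v')$ if $\tau<1$.

If $0<\tau<1$, then (3.1) is concave in $\tau$ with odd slopes, so $\tau$ is not a local minimizer. By symmetry, we may assume $\tau=1$. Now $v'$ is arbitrary, and we take a maximum cut. Decreasing $\tau$ gives $2\kappa(v)-2\kappa^*+1\ge0$, so $\kappa(v)=\kappa^*$. Every local solution thus has the globally minimal value $-2\kappa^*$. ■

## 4. Minmax programs with one coupling constraint

**Theorem 4.1** (The polynomial case) *For regular instances with $\operatorname{rank}A\le1$, the problems KKT, LOWER and UPPER are solvable in polynomial time.*

*Proof* It suffices to find a local solution, since a certifying multiplier is then obtained as in Theorem 3.1. If $A=0$, then (P) is a linear program. Otherwise $\varphi(x)=a^\top x-\omega(e^\top x)$, where $e^\top$ is a nonzero row of $A$ and $\omega$ is convex and piecewise affine. On the interval $T:=e^\top X$, put

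$$\chi(t):=\min\{a^\top x\mid x\in X,\ e^\top x=t\},\qquad\psi:=\chi-\omega .$$

We have $\varphi(x)\ge\psi(e^\top x)$ on $X$. So if $\bar t$ is a local minimizer of $\psi$, every $\bar x$ that attains $\chi(\bar t)$ is a local solution of (P).

The endpoints of $T$ and the breakpoints of $\psi$ are rationals with denominators at most $Q$, where $\log Q$ is polynomially bounded. Values of $\psi$ are computed by linear programming. At a rational point with denominator $r$, its one-sided slopes are the difference quotients with step $1/(2rQ)$.

If an endpoint of $T$ is a local minimizer, we stop. Otherwise $\psi$ strictly decreases into the interval from both ends. If the midpoint is not a local minimizer, one of the two halves has the same property, and we continue with that half.

After polynomially many steps, the interval is shorter than $Q^{-2}$. Its interior then contains exactly one breakpoint. This point is a local minimizer, and we compute it by intersecting the two affine pieces. ■

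## 5. Minmax programs with two coupling constraints

We first show how to encode functions on the plane by programs with two coupling constraints. Throughout, $R\subset\mathbb R^2$ is a compact rational rectangle with nonempty interior. A *description* of a convex function $\chi:\mathbb R^2\to\mathbb R$ is a rational system of linear inequalities in $(t,\tau,z)$ whose solution set projects onto $\{(t,\tau)\mid\tau\ge\chi(t)\}$.

**Lemma 5.1** (Two convex functions as a minmax program) *Let $R$, descriptions of $\chi$ and $\omega$, and a Lipschitz constant $L$ of $\omega$ be given. One can construct in polynomial time a regular instance with two coupling constraints and outer variable $x=(t,\tau,z)$, $t\in R$, with the following property. The inclusion*

$$\xi\in\partial\chi(t)+N_R(t)\tag{5.1}$$

*holds for some $\xi\in\partial\omega(t)$ if $x$ satisfies (K), for some vertex $\xi$ of $\partial\omega(t)$ if $x$ satisfies (L), and for all $\xi\in\partial\omega(t)$ if $x$ satisfies (U).*

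*Proof* An epigraph has interior points, so the implicit equations of a description can be solved for components of $z$. After eliminating these components and deleting trivial rows, both descriptions have strict solutions. They then have strict solutions over every $t$: average a strict solution over some $t^0$ with any solution over $2t-t^0$.

Define $X$ by $t\in R$, the description of $\chi$, and $\|(\tau,z)\|_\infty\le M$. By Cramer's rule, we can choose $M$ of polynomial length so that $X$ is strictly feasible and

$$\min\{\tau\mid(t,\tau,z)\in X\}=\chi(t)\quad\text{for all }t\in R.$$

The inner variable $(s,\tau',z')$ is subject to the description of $\omega$ and to the two coupling constraints

$$s_1\le t_1,\qquad s_2\le t_2.$$

The inner objective is $\tau-\tau'-L(t_1-s_1)-L(t_2-s_2)$. The inner problem is always strictly feasible, and $s=t$ is optimal by the choice of $L$. Hence $\varphi(x)=\tau-\omega(t)$ and

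$$\Delta(x)=\{(-\xi,1,0)\mid\xi\in\partial\omega(t)\}.$$

If $(\xi,-1,0)\in N_X(x)$, then $t$ minimizes $\chi(t')-\xi^\top t'$ on $R$, which is (5.1). The claims now follow from Lemma 2.1. ■

Let $s_+:=\max\{s,0\}$ and

$$h(s):=\min_{0\le r\le1}\Big\{\frac{r^2}{2}+(s-r)_+\Big\}=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-\tfrac12,&s\ge1.\end{cases}$$

A *linear circuit* is a straight-line program with inputs $t_1,t_2$. It uses rational constants, addition, multiplication by rational constants, and the activation $s\mapsto s_+$. It can therefore compute maxima, minima and absolute values. A *smooth circuit* uses the activation $h$ instead.

By induction over the gates, every value in a circuit has a computable Lipschitz constant on $\mathbb R^2$ of polynomial length. In a smooth circuit the same holds for the gradients, because

$$\operatorname{Lip}\nabla(h\circ g)\le\operatorname{Lip}\nabla g+(\operatorname{Lip}g)^2 .$$

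Two kinds of circuit are needed because of the quantifiers in Lemma 5.1. A kink shared by $\chi$ and $\omega$ cancels in $\chi-\omega$, but it can still produce a solution $\xi$ of (5.1). This does no harm for (U). For (K) and (L), we avoid it by making all unintended kinks very small.

**Lemma 5.2** (Circuits as minmax programs) *In each of the following cases, one can construct in polynomial time a regular instance with two coupling constraints and outer variable $x=(t,\tau,z)$ that has the stated property.*

(i) *Given $R$ and a linear circuit $\psi$: if $x$ satisfies (U), then $t$ is a local minimizer of $\psi$ on $R$.*

(ii) *Given $R$, finitely many smooth circuits $F_j$ and a rational $\varepsilon>0$: if $x$ satisfies (L), then for some $j$,*

$$F_j(t)\le\min_iF_i(t)+\varepsilon\quad\text{and}\quad t\text{ is }\varepsilon\text{-stationary for }F_j\text{ on }R.\tag{5.2}$$

*If there is only one circuit, (K) already implies (5.2).*

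*Proof* Let $\eta$ be the activation. We write each value $g$ of a circuit as $g_1-g_2$ with $g_1,g_2$ convex. For inputs and constants, take $g_2=0$. Sums and nonnegative multiples act on both components, and a change of sign exchanges them. At an activation, use

$$\eta(g)=\big[\eta(g_1-g_2)+g_2\big]-g_2.\tag{5.3}$$

Since $\eta$ is convex, nondecreasing and 1-Lipschitz, the bracket is a convex function of $(g_1,g_2)$ that is nondecreasing in both arguments. So all components are convex.

Suppose that the epigraph of $\eta$ is the projection of a given polyhedron. Introduce one variable for each component, and bound it from below by its defining expression in the earlier variables. By monotonicity, this gives descriptions of polynomial size.

For (i), we obtain $\psi=\chi-\omega$ and apply Lemma 5.1. Under (U), inclusion (5.1) holds for all $\xi\in\partial\omega(t)$. Hence $\psi'(t;w)\ge0$ for every feasible direction $w$. As $\psi$ is piecewise affine, $t$ is a local minimizer.

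For (ii), define

$$h_k(s):=\min\Big\{\frac12\Big(r_0-\sum_{i=1}^k4^{-i}r_i\Big)+(s-r_0)_+\Big\},$$

where the minimum is taken over

$$0\le r_0\le1,\qquad 0\le r_i\le\min\{2r_{i-1},\,2-2r_{i-1}\}\quad(i=1,\dots,k).$$

This function is convex, nondecreasing and 1-Lipschitz. Its epigraph is the projection of a polyhedron with $O(k)$ inequalities.

Put $p(r):=r(1-r)$. If $r_i$ equals its upper bound, then $p(r_{i-1})=\frac14(r_i+p(r_i))$. Since $r+p(r)$ is nondecreasing on $[0,1]$, the relation holds with $\ge$ for every feasible $r_i$. Therefore

$$p(r_0)\ge\sum_{i=1}^k4^{-i}r_i+4^{-k}p(r_k),$$

with equality when all upper bounds are attained. It follows that $h\le h_k\le h+4^{-k}$.

Now write $F_j=\chi_j-\omega_j$ by (5.3), and put

$$\chi:=\sum_i\chi_i,\qquad\omega^j:=\omega_j+\sum_{i\ne j}\chi_i .$$

Then $F_j=\chi-\omega^j$. These convex functions are themselves computed by smooth circuits, so their gradients have a common Lipschitz constant $L\ge1$ of polynomial length.

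Replace $h$ by $h_k$ in the recursion for the components. This gives convex functions $\tilde\chi$ and $\tilde\omega^j$ that have descriptions. On all of $\mathbb R^2$, they differ from $\chi$ and $\omega^j$ by at most $\delta:=C4^{-k}$, where $C$ has polynomial length and is independent of $k$.

For $\zeta\in\partial\tilde\chi(t)$, a unit vector $w$ and $r>0$, we have

$$r\,\zeta^\top w\le\tilde\chi(t+rw)-\tilde\chi(t)\le r\,\nabla\chi(t)^\top w+\tfrac12Lr^2+2\delta .$$

Taking $r=2\sqrt{\delta/L}$ gives

$$\|\zeta-\nabla\chi(t)\|\le2\sqrt{L\delta}.\tag{5.4}$$

The same estimate holds for $\tilde\omega^j$ and $\omega^j$. Choose a polynomially bounded $k$ with $\max\{2\delta,4\sqrt{L\delta}\}\le\varepsilon$, and apply Lemma 5.1 to $\tilde\chi$ and $\tilde\omega:=\max_j\tilde\omega^j$.

Under (L), some vertex $\xi$ of $\partial\tilde\omega(t)$ has the form $\xi=\zeta+\nu$, with $\zeta\in\partial\tilde\chi(t)$ and $\nu\in N_R(t)$. The set $\partial\tilde\omega(t)$ is the convex hull of the sets $\partial\tilde\omega^j(t)$ over the maximizing indices $j$. Being a vertex, $\xi$ lies in one of these sets. For that index,

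$$F_j(t)\le\min_iF_i(t)+2\delta,\qquad\|\nabla F_j(t)+\nu\|\le4\sqrt{L\delta},$$

where the second inequality follows from (5.4). This is (5.2). With only one circuit, the argument does not need $\xi$ to be a vertex. ■

We shall use the following formula twice. For $v\ge0$,

$$\operatorname{dist}(u,vI)=|u_\ell|,\quad\text{where}\quad u_0:=u-\tfrac{N-1}{2}v,\quad u_r:=|u_{r-1}|-2^{\ell-1-r}v\quad(1\le r\le\ell).\tag{5.5}$$

Indeed, each step folds a symmetric grid onto its right half and centres that half at the origin.

**Theorem 5.3** (Upper subdifferential conditions) *UPPER is $\mathrm{FP}^{\mathrm{NP}}$-complete, even for regular instances with two coupling constraints.*

*Proof* Let $q$ be as in (F3). By Theorem 3.1 and Lemma 5.2(i), it suffices to construct a linear circuit whose local minimizers on $R:=[-1,N]\times[0,N]$ all have the form $(i,0)$, with $i$ a global minimizer of $q$.

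Put $\gamma(i):=4Nq(i)$. Choose an integer $\Gamma>\max\gamma$ from the output length of the circuit for $q$, and set

$$\delta:=\frac1{8N^2},\qquad K:=4(\Gamma+2N),\qquad K':=\frac8\delta+(4N+1)K .$$

Let $\psi$ be the minimum of the following convex functions:

$$\begin{aligned}
C(t)&:=\Gamma+|t_1|+t_2,\\
V_i(t)&:=\gamma(i)+t_2+K|t_1-i|&&(i\in I),\\
H_j(t)&:=\gamma(j)+N+1+|t_1-j|+K|t_2-j-1|&&(j\in I),\\
W^\pm_{ij}(t)&:=\gamma(i)+\max\{-t_2,\,t_2-2j-2\}+K'|t_1-i\mp\delta jt_2|&&(q(j)<q(i)).
\end{aligned}$$

The functions $W^\pm_{ij}$ form a fan of descending valleys at $(i,0)$, with a pair of valleys for every better $j$.

*Step 1: the local minimizers.* Let $t$ be a local minimizer of $\psi$ on $R$. Every function in the list that attains the value $\psi(t)$ has a local, and hence global, minimum at $t$. Each function has a unique minimizer on $R$, so there are four cases.

- The minimizer of $C$ is $(0,0)$, where $V_0<C$.
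- The minimizer of $H_j$ is $(j,j+1)$, where $V_j\le\gamma(j)+N<H_j$.
- The minimizer of $W^\pm_{ij}$ is $(i\pm\delta j(j+1),\,j+1)$. There, $H_j<\gamma(j)+2N+1\le\gamma(i)-N\le W_{ij}^\pm$.
- The minimizer of $V_i$ is $(i,0)$. If $q(j)<q(i)$, then $W^+_{ij}$ equals $V_i$ at this point but is not minimized there.

The first three cases are impossible. In the fourth, $i$ must minimize $q$.

*Step 2: decoding.* Given $u$ and $v\ge0$, compute for $r=\ell-1,\dots,0$

$$w_r:=\min\{v,\,(2u-(2^{r+1}-\tfrac32)v)_+\},$$

replacing $u$ by $u-2^rw_r$ after each step. We always have $w_r\in[0,v]$. If initially $|u-iv|\le v/4$ with $i\in I$, then by induction $w_r$ is $v$ times the $r$th binary digit of $i$. Boolean gates act on $\{0,v\}$ through $\min$, $\max$ and $w\mapsto v-w$, and these operations preserve $[0,v]$.

Apply this with $(u,v)=(t_1,1)$. We obtain a linear circuit $\tilde\gamma\ge0$ that equals $\gamma(i)$ whenever $|t_1-i|\le1/4$. Using (5.5), put

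$$\rho:=\operatorname{dist}(t_1,I),\qquad\tilde V:=\tilde\gamma+t_2+K\rho .$$

On $R$ we have $C\le K/4$. So $V_i>C$ if $|t_1-i|>1/4$, and $\tilde V>C$ if $\rho>1/4$. Hence

$$\min\{C,\tilde V\}=\min\{C,\min_iV_i\}\quad\text{on }R.$$

Decoding with $(u,v)=(t_2-1,1)$ gives in the same way a circuit $\tilde H$ with $\min\{C,\tilde H\}=\min\{C,\min_jH_j\}$ on $R$.

*Step 3: the fans.* Let $w_r$ be the digits obtained by decoding with $(u,v)=(\rho/\delta,t_2)$. Rescale each digit $w$ obtained from $t_1$ to $\min\{t_2,Nw\}$. Feed both lists into a Boolean circuit for the predicate $q(j)<q(i)$, with truth values $\{0,t_2\}$. Call its output $\theta\in[0,t_2]$. Put

$$\tilde\jmath:=\sum_r2^r\min\{1,w_r\},\qquad\tilde e:=\operatorname{dist}(\rho,\delta t_2I)+\delta(t_2-\theta),$$

$$\tilde W:=\tilde\gamma+\max\{-t_2,\,t_2-2\tilde\jmath-2\}+K'\tilde e .$$

We claim that $\psi=\min\{C,\tilde V,\tilde H,\tilde W\}$ on $R$.

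First note that, for nonnegative $e$ and $\rho'$,

$$e\ge\delta t_2/4\ \text{ and }\ e\ge\rho'-\delta Nt_2\quad\Longrightarrow\quad K'e\ge2t_2+K\rho'.\tag{5.6}$$

This holds because the hypotheses give $t_2\le4e/\delta$ and $\rho'\le(4N+1)e$. By (5.6), we have $W^\pm_{ij}\ge V_i$ unless $|t_1-i\mp\delta jt_2|<\delta t_2/4$. Likewise, $\tilde W\ge\tilde V$ unless $\tilde e<\delta t_2/4$.

In either exceptional case, $t_2>0$, and there are $i,j\in I$ with

$$\rho=|t_1-i|<\tfrac18,\qquad|\rho-\delta jt_2|<\delta t_2/4.$$

In the first case these are the given indices. Both $i$ and $j$ are then decoded exactly. Moreover, $q(j)<q(i)$ and $\theta=t_2$. In the first case this follows from the presence of $W^\pm_{ij}$ in the list, and in the second from $\theta>3t_2/4$.

If $t_2\ge1$, then $\tilde\jmath=j$. If $t_2<1$, the maxima in $\tilde W$ and $W^\pm_{ij}$ both equal $-t_2$. In either situation, $\tilde W=\min\{W^+_{ij},W^-_{ij}\}$. This proves the claim, so $\psi$ is computed on $R$ by a linear circuit of polynomial size. ■

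For the other two conditions, we need a smooth version of the decoding step.

**Lemma 5.4** (Smooth table look-up) *Let $r\in\{1,2\}$, and let $s:\mathbb R^2\to\mathbb R^r$ be a rational affine map. Suppose that a Boolean circuit computes from $i\in I^r$ the coefficients, over a fixed common denominator, of a polynomial $P_i(t)$ of degree at most two. Then one can construct in polynomial time smooth circuits $\Pi$ and $\mu$ such that on $R$:*

(i) *$\Pi(t)=P_i(t)$ whenever $\|s(t)-i\|_\infty\le3/8$;*

(ii) *$0\le\mu\le1$ and $\|\nabla\mu\|\le64\operatorname{Lip}s$;*

(iii) *$\mu(t)=1$ if $\operatorname{dist}_\infty(s(t),I^r)\le1/4$, and $\mu(t)=0$ if this distance is at least $3/8$.*

*Proof* The function $h(u)-h(u-1)$ equals $0$ for $u\le0$ and $1$ for $u\ge2$. Rescaling gives a nondecreasing *step* over any rational interval $[\lambda,\lambda']$, with slope at most $2/(\lambda'-\lambda)$. Boolean gates are simulated by $1-w$ and by the step over $[1,2]$ applied to $w+w'$.

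We also have

$$u^2=2M^2\big(h(u/M)+h(-u/M)\big)\quad\text{for }|u|\le M .$$

By polarization, smooth circuits can thus multiply previously computed values exactly on $R$. Here and below, such products are nested only to constant depth, so the bounds $M$ have polynomial length.

To decode a coordinate $u$ of $s(t)$, proceed for $k=\ell-1,\dots,0$. Let $w_k$ be the step over $[2^k-\frac58,2^k-\frac38]$ applied to $u$, and replace $u$ by $u-2^kw_k$. If $u$ starts within $3/8$ of an element of $I$, this produces its binary digits. Simulating the Boolean circuit and evaluating the polynomial gives $\Pi$.

For $\lambda>0$, the function $\lambda(h(u/\lambda)+h(-u/\lambda))$ is 1-Lipschitz and within $\lambda/2$ of $|u|$. Use it in (5.5) with $v=1$ and $\lambda=1/(16(\ell+1))$. The result is 1-Lipschitz and within $1/32$ of $\operatorname{dist}(u,I)$. Apply to it one minus the step over $[\frac9{32},\frac{11}{32}]$. The product of these values over the coordinates of $s(t)$ is the required $\mu$. ■

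**Theorem 5.5** (Lower subdifferential conditions) *LOWER is PLS-complete, even for regular instances with two coupling constraints.*

*Proof* Membership was shown in Theorem 3.1. Let $(\sigma,q)$ be as in (F1), and put $R:=[0,N]^2$ and $\gamma(i):=4N^2q(i)$. Choose an integer $\Gamma\ge\max\gamma+2N^2$, and set $\Gamma':=\Gamma+2N^2+1$ and $K:=16\Gamma'$. Define

$$\begin{aligned}
F_0(t)&:=\Gamma+\|t\|^2,\\
V_i(t)&:=\gamma(i)+K(t_1-i)^2+(t_2-\sigma(i))^2,\\
H_i(t)&:=\gamma(i)+2N^2+(t_1-i)^2+K(t_2-i)^2 .
\end{aligned}$$

Apply Lemma 5.4 to the polynomials $V_i$ with $s(t)=t_1$, and put $F_1:=\mu\Pi+(1-\mu)\Gamma'$. Then $F_1=V_i$ wherever $|t_1-i|\le1/4$.

Conversely, suppose $F_1(t)<\Gamma'$. Then $\mu(t)>0$, and $V_i(t)=\Pi(t)<\Gamma'$ for some $i$. This forces $|t_1-i|<1/4$, so $F_1=V_i$ near $t$ in $R$.

Construct $F_2$ in the same way from the $H_i$, with $s(t)=t_2$. On $R$, all three functions $F_0,F_1,F_2$ are computed by smooth circuits. Let $L$ be a common Lipschitz constant, and apply Lemma 5.2(ii) with $\varepsilon:=1/(L+3)$.

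A solution of LOWER gives a point $t$ that satisfies (5.2) for some $j$. Since $F_j(t)\le F_0(t)+\varepsilon<\Gamma'$, the function $F_j$ agrees near $t$ with one of the quadratics $F_0$, $V_i$, $H_i$. Call this quadratic $Q$, and let $p\in R$ be its unconstrained minimizer. Strong convexity and $\varepsilon$-stationarity give

$$2\|t-p\|^2\le\nabla Q(t)^\top(t-p)\le\varepsilon\|t-p\|,$$

so $\|t-p\|\le\varepsilon$. Consider three cases.

- If $Q=F_0$, then $p=0$ and $F_1(p)=V_0(p)\le\gamma(0)+N^2\le Q(p)-1$.
- If $Q=H_i$, then $p=(i,i)$ and $F_1(p)=V_i(p)\le\gamma(i)+N^2\le Q(p)-1$.
- If $Q=V_i$ and $q(\sigma(i))<q(i)$, then $p=(i,\sigma(i))$ and $F_2(p)=H_{\sigma(i)}(p)\le\gamma(\sigma(i))+3N^2\le Q(p)-1$.

In each case,

$$\min\{F_1(t),F_2(t)\}\le Q(p)-1+L\varepsilon<F_j(t)-\varepsilon,$$

which contradicts (5.2). Hence $Q=V_i$ with $q(\sigma(i))\ge q(i)$. This $i$ solves (F1), and it is the integer nearest to $t_1$. ■

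**Theorem 5.6** (KKT conditions) *KKT is CLS-complete, even for regular instances with two coupling constraints.*

*Proof* Membership was shown in Theorem 3.1. Let $f,L,\varepsilon$ be as in (F2), with $R=[0,1]^2$. It suffices to construct a smooth circuit $F$ with $\|\nabla F-\nabla f\|\le\varepsilon/2$ on $R$. Lemma 5.2(ii), applied to this single circuit with tolerance $\varepsilon/2$, then completes the reduction.

Let $\pi^1,\dots,\pi^4$ be the elements of $\{0,\frac12\}^2$. For each $j$ and each $i\in I^2$, take the first-order Taylor polynomial of $f$ at the point of $R$ nearest to $(i+\pi^j)/(N-1)$. Round its coefficients to multiples of $N^{-2}$. These coefficients are computable in polynomial time, and hence by a Boolean circuit of polynomial size.

Lemma 5.4 with $s(t)=(N-1)t-\pi^j$ gives circuits $\Pi_j$ and $\mu_j$. At every point of $R$, at least one $\mu_j$ equals $1$. The functions

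$$\lambda_j:=\mu_j\prod_{k<j}(1-\mu_k),\qquad j=1,\dots,4,$$

are therefore nonnegative and sum to $1$ on $R$. They also satisfy $\|\nabla\lambda_j\|=O(N)$. Put $F:=\sum_j\lambda_j\Pi_j$. In the interior of $R$,

$$\nabla F-\nabla f=\sum_j\big[\lambda_j(\nabla\Pi_j-\nabla f)+(\Pi_j-f)\nabla\lambda_j\big].$$

If $\lambda_j(t)=0$, then $\nabla\lambda_j(t)=0$, and the $j$th term vanishes. If $\lambda_j(t)>0$, then near $t$ the function $\Pi_j$ is a rounded Taylor polynomial centred within $O(1/N)$ of $t$. In that case,

$$|\Pi_j(t)-f(t)|=O(L/N^2),\qquad\|\nabla\Pi_j(t)-\nabla f(t)\|=O(L/N).$$

All implied constants are absolute. Hence $\|\nabla F-\nabla f\|=O(L/N)$ in the interior of $R$, and on all of $R$ by continuity. A polynomially bounded $\ell=\log_2N$ makes this at most $\varepsilon/2$. ■

**Corollary 5.7** (Comparison of the three conditions) *The following hold for regular instances.*

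(i) *LOWER reduces to KKT if and only if $\mathrm{PLS}\subseteq\mathrm{PPAD}$.*

(ii) *If UPPER is solvable in polynomial time with any oracle for LOWER, then $\mathrm{NP}=\mathrm{coNP}$.*

(iii) *Finding a global solution of an arbitrary instance reduces to finding one local solution of one instance with two coupling constraints.*

*Proof* Assertion (i) follows from Theorems 5.5 and 5.6 and the identity $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.

For (ii), we use the standard argument from [14]. Answers to LOWER of polynomial length always exist and can be checked in polynomial time. A nondeterministic machine can therefore guess and verify all oracle answers. By Theorem 5.3, it can then certify that a Boolean formula is unsatisfiable.

Assertion (iii) follows from Theorems 3.1 and 5.3 and Lemma 2.1. ■

**Remark 5.1** (The role of the convex hull) The hardness proof for LOWER uses the basic subdifferential at just one place, in Lemma 5.2(ii). A vertex of $\partial\tilde\omega(t)$ must come from a single function $F_j$. Condition (K) also permits the gradients of different $F_j$ to balance on a ridge between two valleys, and such a point need not encode a solution of (F1).

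**Remark 5.2** (Bilevel programs) Problem (P) is a linear bilevel program in which the two players have opposite objectives. Its optimistic and pessimistic value functions both equal $\varphi$. The hardness statements in Proposition 3.2 and Theorem 5.3 therefore apply to local solutions under either interpretation.

## 6. Conclusions

For regular linear minmax programs, finding a point that satisfies the KKT, lower subdifferential or upper subdifferential condition is complete for CLS, PLS or $\mathrm{FP}^{\mathrm{NP}}$, respectively. In all three cases, one coupling constraint allows a polynomial algorithm, and two already give the full complexity. Unless these classes collapse, both the convex hull and the quantifier on the inner multiplier affect what can be computed. The results for two coupling constraints concern exact solutions and coefficients encoded in binary. They make no claim about small coefficients or low accuracy.
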